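# Scaling Limits for the Transient Phase of Random-Walk Metropolis Algorithms on General Targets with Lipschitz Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Roberts and Rosenthal (2005) showed that, for a standard normal target in high dimension $d$, the squared norm of a random-walk Metropolis chain follows a deterministic curve. We prove such a result for every starting point and every target whose log-density has a Lipschitz gradient, with Lipschitz constant independent of $d$. No product structure, convexity or third derivative is assumed. Take Gaussian proposals of variance $\ell^2/d$, and fix $T$. For every 1-Lipschitz function $\varphi$, the trace plot of $\varphi/\sqrt d$ over the first $Td$ iterations stays within $O(d^{-1/2}\log d)$ of a deterministic curve, in root mean square. The curve is given by a Langevin diffusion with a self-consistent temperature. If the Laplacian of the log-density is also $O(\sqrt d)$-Lipschitz, the error is $O(\sqrt{(\log d)/d})$, and this order cannot be improved.

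## 1. Introduction.

The random-walk Metropolis algorithm is one of the simplest Markov chain Monte Carlo (MCMC) methods, and its performance depends on the proposal variance. For product targets in dimension $d$, Roberts, Gelman and Gilks (1997) found that this variance should be of order $d^{-1}$, with acceptance rate 0.234. Their chain starts in stationarity.

Christensen, Roberts and Rosenthal (2005) studied the earlier, transient phase, in which trace plots often look like smooth curves. Their main result for this algorithm (Theorem 3 in the September 2004 version) concerns the standard normal target. It says that $|X_{\lfloor td\rfloor}|^2/d$ converges weakly to the solution of an ordinary differential equation. The proof uses spherical symmetry, which makes the norm a Markov chain. They observed the same behaviour far more widely, but expected a substantial extension of the theory to be very difficult.

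Two extensions are closest to the present paper. Jourdain, Lelièvre and Miasojedow (2015) treated i.i.d. product targets whose potential has bounded second and third derivatives, with exchangeable and chaotic starting values. They obtained a McKean–Vlasov limit, whose long-time behaviour is studied in Jourdain *et al.* (2014). Kuntz, Ottobre and Stuart (2019) treated discretisations of a measure having a density with respect to a Gaussian measure on a Hilbert space. Both limit theorems rest on an underlying product measure, and neither is stated with a rate. Related work includes Yang, Roberts and Rosenthal (2020), on dependent targets with stationary or typical starting values, and Papp and Sherlock (2022), on differential equation limits for coupled chains.

Here we remove the underlying product measure. We assume only that $\pi\propto e^{-V}$ with $\nabla V$ Lipschitz. Theorem 5 shows that, over $O(d)$ iterations, every Lipschitz summary of the chain is asymptotically deterministic. The error bound is uniform over starting points and over targets with a given Lipschitz constant. Theorem 7 shows that the bound is optimal up to a factor $\sqrt{\log d}$, and of exactly the right order under one further smoothness condition. The class includes the targets of Jourdain *et al.* and, after whitening, those of Kuntz *et al.* It also includes non-convex regression posteriors in which every pair of coordinates interacts (Section 6).

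The form of our limiting equation is due to Jourdain *et al.* (2015). Its coefficients involve $\Delta V/d$, and the main difficulty is to show that this quantity is nearly deterministic along the chain. In our setting it is not an average over coordinates, and it need not even be continuous. We use instead the fact that it is the divergence of a Lipschitz vector field.

## 2. Definitions.

Let $d\ge3$ and $\pi\propto e^{-V}$ on $\mathbf R^d$. We write $|\cdot|$ for the Euclidean norm, and $\|W\|=(\mathbf E|W|^2)^{1/2}$ for a random variable or vector $W$. We always assume:

**(H1)** $V$ is differentiable and $|\nabla V(x)-\nabla V(y)|\le L|x-y|$ for all $x,y$.

Then $\Delta V$ exists almost everywhere and $|\Delta V|\le Ld$. Some logarithms disappear under the optional condition:

**(H2)** $\Delta V$ has a version which is $K\sqrt d$-Lipschitz.

Put $\lambda_d=\log d$ in general, and $\lambda_d=1$ when (H2) is assumed. Fix $\ell,T>0$, and set $h=\ell^2/d$ and $S=\ell^2(T+1)$. The letter $C$ denotes constants depending only on $L,\ell,T$, and on $K$ when (H2) is assumed. They do not otherwise depend on $V$, nor on $d$ or the starting point.

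Let $\alpha(y)=\min\{1,e^{-y}\}$. The chain $(X_k)$ starts at a fixed $x_0\in\mathbf R^d$. From $x$ it proposes $x+\sqrt hZ$, where $Z\sim N(0,I_d)$, and accepts with probability
$$\alpha_x(Z)=\alpha\big(V(x+\sqrt hZ)-V(x)\big).$$
Let $N_k$ be the number of acceptances in the first $k$ iterations. Let $Y_n$ be the state after $n$ acceptances, so that $X_k=Y_{N_k}$. Write $p(x)=\mathbf E\alpha_x(Z)$, let $\nu_x$ be the law of $Z$ given acceptance, and put
$$v(x)=h^{-1/2}\!\int z\,\nu_x(dz),\qquad \rho(x)=\frac{|\nabla V(x)|}{\sqrt d},\qquad \beta(x)=\frac2{\ell^2}\,\mathbf E\big[V(x+\sqrt hZ)-V(x)\big].$$
Thus $v$ is the drift of the accepted moves, and $\beta$ is a smoothed version of $\Delta V/d$.

For $r\ge0$ and $b\in\mathbf R$, let $\Lambda=\ell r\zeta+\ell^2b/2$ with $\zeta\sim N(0,1)$, and define
$$A(r,b)=\mathbf E\,\alpha(\Lambda),\qquad U(r,b)=\mathbf E\big[e^{-\Lambda}1_{\Lambda>0}\big],\qquad \Theta=U/A\in[0,1].$$
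For $r>0$, with $\Phi$ the standard normal distribution function,
$$U=e^{\ell^2(r^2-b)/2}\,\Phi\Big(\frac{\ell b}{2r}-\ell r\Big),\qquad A=U+\Phi\Big(-\frac{\ell b}{2r}\Big). \tag{1}$$

Given a measurable function $\theta$ with values in $[0,1]$, and a $d$-dimensional Brownian motion $B$, consider
$$d\Xi_s=-\theta(s)\nabla V(\Xi_s)\,ds+dB_s,\qquad \Xi_0=x_0. \tag{2}$$
For $s>0$, $\Xi_s$ has a density by Girsanov's theorem, so we may define
$$r(s)=d^{-1/2}\|\nabla V(\Xi_s)\|,\qquad b(s)=d^{-1}\mathbf E\,\Delta V(\Xi_s). \tag{3}$$
The diffusion which describes the algorithm is the one satisfying
$$\theta(s)=\Theta(r(s),b(s)),\qquad s>0. \tag{4}$$
Its clock $\tau$ is the inverse of the function
$$\chi(s)=\int_0^s\frac{du}{\ell^2A(r(u),b(u))}.$$

## 3. Two Concrete Examples.

First let $V(x)=|x|^2/2$. Then $b\equiv1$, and Itô's formula gives $(r^2)'=1-2\theta r^2$. So, in every dimension, $f(t)=\mathbf E|\Xi_{\tau(t)}|^2/d$ solves
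$$f'=a_\ell(f),\qquad a_\ell(w)=\ell^2\big\{A(\sqrt w,1)-2wU(\sqrt w,1)\big\}. \tag{5}$$
By (1), this is the equation of Christensen *et al.* (2005).

Next let $V(x)=|x|^2/2+(2d)^{-1}\sum_i\cos(\sqrt d\,x_i)$. This satisfies (H1) with $L=3/2$, and
$$\beta(x)=1-\frac{1-e^{-\ell^2/2}}{\ell^2}\cdot\frac1d\sum_i\cos(\sqrt d\,x_i).$$
Moving from the origin by half a period in each coordinate covers a distance less than 4, yet changes $\beta$ by an amount of order one. So even a coupling that keeps the chain within bounded distance of a diffusion does not, by itself, control the acceptance rate. A Gronwall argument based only on distances is therefore not enough under (H1).

## 4. Scaling limit for general targets.

We begin with a single step of the algorithm. All proofs are in the appendix. Put $p_*=\frac12e^{-L\ell^2/2}$.

**Lemma 1.** *(a) For $r,r'\ge0$ and $b,b'\in[-L,L]$, we have $A(r,b)\ge p_*$, $r\Theta(r,b)\le C$, and*
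$$|A(r,b)-A(r',b')|+r\,|\Theta(r,b)-\Theta(r',b')|\le C(|r-r'|+|b-b'|).$$

*(b) For every $x$, we have $|\beta(x)|\le L$, $p(x)\ge p_*$, and*
$$|p(x)-A(\rho(x),\beta(x))|\le Cd^{-1/2},\qquad |v(x)+\Theta(\rho(x),\beta(x))\nabla V(x)|\le C.$$
*There is also a coupling of $\xi\sim\nu_x$ and $Z\sim N(0,I_d)$, measurable in $x$, with $\|\xi-Z\|\le C$.*

Part (a) is a variant of Lemma 2 of Jourdain *et al.* (2015). The lower bound on $p$ is that of Andrieu, Lee, Power and Wang (2024).

The next lemma deals with the difficulty in Section 3. Its part (c) shows that a divergence responds stably to a change of drift, however irregular it is as a function.

**Lemma 2.** *Let $\theta:[0,S]\to[0,1]$ be measurable, let $\Xi$ solve (2), and let $0<s\le S$.*

*(a) If $\varphi$ is 1-Lipschitz, then $\mathbf E\exp\{y(\varphi(\Xi_s)-\mathbf E\varphi(\Xi_s))\}\le e^{Cy^2}$ for all real $y$.*

*(b) If $w$ is a bounded Lipschitz vector field, then $|\mathbf E\operatorname{div}w(\Xi_s)|\le C\sqrt{d/s}\,\sup|w|$.*

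*(c) Let $a$ be progressively measurable for a filtration in which $B$ is a Brownian motion, with $\sup_{u\le s}\|a_u\|<\infty$, and let*
$$d\tilde Y_u=\{a_u-\theta(u)\nabla V(\tilde Y_u)\}\,du+dB_u,\qquad \tilde Y_0=x_0.$$
*Suppose that $\varphi$ is Lipschitz, or that $\varphi=\operatorname{div}w$ with $w$ Lipschitz, or both. Put*
$$\kappa(\epsilon)=\min\big\{\operatorname{Lip}(\varphi),\ \operatorname{Lip}(w)\sqrt{d/\epsilon}\big\},$$
*omitting an entry which does not apply. Then*
$$|\mathbf E\varphi(\tilde Y_s)-\mathbf E\varphi(\Xi_s)|\le C\int_0^s\kappa(s-u)\|a_u\|\,du, \tag{6}$$
$$\|\varphi(\tilde Y_s)-\mathbf E\varphi(\Xi_s)\|\le C\Big(\int_0^s\kappa(\epsilon)^2d\epsilon\Big)^{1/2}+C\int_0^s\kappa(s-u)\|a_u\|\,du. \tag{7}$$

A first consequence is that the limiting object is well defined.

**Lemma 3.** *The system (2)–(4) has exactly one solution. For $0\le s\le s'\le S$ and every 1-Lipschitz $\varphi$, it satisfies*
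$$\|\Xi_{s'}-\Xi_s\|\le C\sqrt{d(s'-s)},\qquad |\mathbf E\varphi(\Xi_{s'})-\mathbf E\varphi(\Xi_s)|\le C\sqrt d\,(\sqrt{s'}-\sqrt s). \tag{8}$$

From now on $\Xi,\theta,r,b$ refer to this solution. The two statistics which govern the acceptance step turn out to be nearly deterministic.

**Lemma 4.** *For $0<s\le S$,*
$$\delta(s):=\|\rho(Y_{\lfloor s/h\rfloor})-r(s)\|+\|\beta(Y_{\lfloor s/h\rfloor})-b(s)\|\le Cd^{-1/2}(\lambda_d+s^{-1/2}).$$

These lemmas lead to the main result.

**Theorem 5.** *Assume (H1). For every $d\ge3$, every $x_0\in\mathbf R^d$ and every 1-Lipschitz $\varphi:\mathbf R^d\to\mathbf R$,*
$$\mathbf E\max_{k\le Td}\big|\varphi(X_k)-\mathbf E\varphi(\Xi_{\tau(k/d)})\big|^2\le C(\lambda_d^2+\log d). \tag{9}$$
*Moreover, the chain and $\Xi$ can be constructed on one probability space so that*
$$\sum_{i=1}^d\mathbf E\max_{k\le Td}\big(X_{k,i}-\Xi_{hN_k,i}\big)^2\le C\lambda_d^2, \tag{10}$$
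$$\mathbf E\max_{k\le Td}\big|hN_k-\tau(k/d)\big|^2\le C\lambda_d^2/d. \tag{11}$$
*Here $\lambda_d=\log d$, or $\lambda_d=1$ if (H2) also holds.*

The natural macroscopic summaries are of the form $\varphi/\sqrt d$. Examples are the distance to a given point divided by $\sqrt d$, and averages $d^{-1}\sum_ig(x_i)$ with $g$ 1-Lipschitz. By (9), their trace plots are deterministic up to $O(d^{-1/2}\log d)$. By (11), the same is true of $N_k/d$. The left side of (10) is a sum over all coordinates and is not divided by $d$. For a random starting value, the theorem applies conditionally on $X_0$.

For the standard normal target, (H2) holds with $K=0$. Taking $\varphi(x)=|x|$ in (9) and Lemma 2(a) gives
$$\mathbf E\max_{k\le Td}\Big|\,|X_k|/\sqrt d-\sqrt{f(k/d)}\,\Big|^2\le C(\log d)/d, \tag{12}$$
with $f$ as in (5). This is the limit theorem of Christensen *et al.* (2005), now with a rate which is uniform in the starting point.

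For a product target, a uniformly chosen coordinate of $\Xi_{\tau(\cdot)}$ solves the equation of Jourdain *et al.* (2015). Its initial law is the empirical distribution of the coordinates of $x_0$. Their assumptions imply both (H1) and (H2).

## 5. Trace plots, and optimality of the rate.

The quantity most often plotted is the log-density, which is usually not Lipschitz. It is covered by the following corollary, as are the paths of typical coordinates on the deterministic clock.

**Corollary 6.** *Assume (H1).*

*(a) Suppose that $|\nabla V(x_0)|\le M_0\sqrt d$, and let $f(t)=2\,\mathbf EV(\Xi_{\tau(t)})/d$. For $0<\eta\le1$, with $C$ depending also on $M_0$,*
$$\mathbf P\Big(\max_{k\le Td}|2V(X_k)/d-f(k/d)|>\eta\Big)\le\frac{C(\lambda_d^2+\log d)}{d\eta^2}.$$
*The function $f$ is absolutely continuous. With $r,b$ evaluated at $\tau(t)$, for almost every $t$,*
$$f'(t)=\ell^2\{bA(r,b)-2r^2U(r,b)\}.$$
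*When $b>0$, this equals $a_{\ell\sqrt b}(r^2/b)$.*

*(b) In the coupling of Theorem 5,*
$$\frac1d\sum_{i=1}^d\mathbf E\max_{k\le Td}|X_{k,i}-\Xi_{\tau(k/d),i}|\le C(\lambda_d^2/d)^{1/6}.$$

So the functions $a_\ell$ found for the normal target give the slope of the log-density trace for all these targets, wherever the mean curvature $b$ is positive. The target enters this slope only through $r$ and $b$.

Some logarithmic factor in (9) is unavoidable.

**Theorem 7.** *Let $V(x)=|x|^2/2$ and $x_0=0$. There is $c=c(\ell,T)>0$ such that, for all large $d$, some 1-Lipschitz $\varphi$ satisfies*
$$\mathbf E\max_{k\le Td}|\varphi(X_k)-m_k|\ge c\sqrt{\log d}$$
*for every deterministic sequence $(m_k)$.*

Hence the order of (9) is optimal under (H1) and (H2), whichever deterministic curve is used for comparison.

## 6. A regression example.

Consider a regression with a standard normal prior, so that
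$$V(x)=\tfrac12|x|^2+\sum_{i=1}^n\psi_i(z_i\cdot x),$$
where $\psi_i$ is the negative log-likelihood of observation $i$. Suppose that each $\psi_i'$ is $L_0$-Lipschitz, and that the matrix with rows $z_i$ has operator norm at most $m_0$. For independent $N(0,1/d)$ entries and bounded $n/d$, such a bound holds with $m_0$ constant, with probability tending to one.

Then (H1) holds with $L=1+L_0m_0^2$, whatever the responses are. If also $|\psi_i'''|\le K_0$, then
$$|\nabla\Delta V(x)|=\Big|\sum_i\psi_i'''(z_i\cdot x)|z_i|^2z_i\Big|\le K_0m_0\Big(\sum_i|z_i|^4\Big)^{1/2}\le K_0m_0^3\sqrt d,$$
so (H2) holds too. This gives the rate $\sqrt{(\log d)/d}$ for logistic regression, and for regression with Student-$t$ errors, where $V$ need not be convex. For Huber's loss, $\Delta V$ is discontinuous, and Theorem 5 gives the rate $d^{-1/2}\log d$.

## 7. Discussion.

Smooth trace plots in the transient phase do not require symmetry or independence in the target. A dimension-free bound on the Hessian is enough. The accepted moves then follow a Langevin diffusion whose inverse temperature $2\theta(s)$ and clock $\tau$ are deterministic.

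The results have limits. The horizon $T$ is fixed, and we make no claim about mixing times. Under (H1) alone, a factor $\sqrt{\log d}$ separates our upper and lower bounds. The coupling (10) allows a few coordinates to have errors of order one, so it does not reproduce the Hilbert space limit of Kuntz *et al.* (2019), which follows specified low-frequency coordinates. Finally, we do not treat Langevin proposals, or potentials with unbounded Hessian such as the log-Gaussian Cox posterior of Christensen *et al.* (2005).

## 8. Appendix: Proofs of Results.

For $g\ge0$ on $(0,S]$, write $Ig(s)=\int_0^s(s-u)^{-1/2}g(u)\,du$. Since $\int_0^s(s-u)^{-1/2}u^{-1/2}du\le4$, we have $I^2g(s)\le4\int_0^sg$. Hence
$$\sum_{m\ge0}c^m\sup_{s\le S}I^m1(s)<\infty\qquad\text{for every }c>0. \tag{13}$$

**Proof of Lemma 1.** (a) The function $\alpha$ is 1-Lipschitz and bounded by 1. On $\{\zeta\le0\}$ we have $\Lambda\le L\ell^2/2$, so $A\ge p_*$. Gaussian integration by parts gives $\ell rU=-\mathbf E[\zeta\alpha(\Lambda)]$. Thus $A$ and $rU$ are bounded and Lipschitz in $(r,b)$, and therefore so is $r\Theta$. Finally,
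$$r|\Theta(r,b)-\Theta(r',b')|\le|r\Theta(r,b)-r'\Theta(r',b')|+|r-r'|.$$

(b) Let $g=\nabla V(x)$ and $R(z)=V(x+\sqrt hz)-V(x)-\sqrt h\,g\cdot z$. Then $|R(z)|\le Lh|z|^2/2$ and $|\nabla R(z)|\le Lh|z|$. Since $\mathbf ER(Z)=\ell^2\beta(x)/2$, we get $|\beta|\le L$. By symmetry and Jensen's inequality,
$$p(x)\ge\mathbf E\big[1_{g\cdot Z\le0}\,e^{-Lh|Z|^2/2}\big]\ge p_*.$$

Put $\bar\alpha(z)=\alpha(\sqrt h\,g\cdot z+\ell^2\beta(x)/2)$. The Gaussian Poincaré inequality gives
$$\|\alpha_x(Z)-\bar\alpha(Z)\|\le\|R(Z)-\mathbf ER(Z)\|\le L\ell^2d^{-1/2}. \tag{14}$$
Evaluate $A,U,\Theta$ at $(\rho(x),\beta(x))$. Then $\mathbf E\bar\alpha(Z)=A$, so $|p-A|\le Cd^{-1/2}$. Integration by parts gives $\mathbf E[Z\bar\alpha(Z)]=-\sqrt h\,Ug$. Therefore
$$\sqrt h\,(v+\Theta g)=p^{-1}\mathbf E\big[Z(\alpha_x-\bar\alpha)(Z)\big]+\sqrt h\,Ug\,(A^{-1}-p^{-1}).$$
The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality and (14) bound the first term by $Cd^{-1/2}$. The second has the same bound, since $\sqrt h\,U|g|=\ell\rho U\le1$. Dividing by $\sqrt h$ proves the drift estimate.

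Talagrand's (1996) inequality says that $W_2(\nu,\gamma)^2\le2\int\log(d\nu/d\gamma)\,d\nu$, where $\gamma=N(0,I_d)$ and $W_2$ is the quadratic Wasserstein distance. As $d\nu_x/d\gamma\le1/p_*$, an optimal coupling has $\|\xi-Z\|^2\le2\log(1/p_*)$. Optimal couplings can be selected measurably in a parameter (Villani, 2009, Corollary 5.22). ∎

**Proof of Lemma 2.** First suppose that $\theta$ is smooth, and that $\nabla V,\varphi,w$ are smooth with bounded derivatives of every positive order. Let $P_{u,s}$ be the transition operators of (2), and let $\mathcal L_u=\frac12\Delta-\theta(u)\nabla V\cdot\nabla$.

*Step 1: integration by parts.* We derive a formula of the type given by Wang (2014). Start (2) from $x$ at time $u$, and put $\epsilon=s-u>0$. For $z\in\mathbf R^d$ and $y\in\mathbf R$, the process $\Xi_t+y(t-u)z/\epsilon$ solves (2) with $dB_t$ replaced by $dB_t+k_t\,dt$, where
$$k_t=yz/\epsilon+\theta(t)\big\{\nabla V(\Xi_t+y(t-u)z/\epsilon)-\nabla V(\Xi_t)\big\}$$
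is bounded. For $\psi$ smooth and bounded with bounded gradient, Girsanov's theorem gives
$$\mathbf E\psi(\Xi_s)=\mathbf E\Big[\psi(\Xi_s+yz)\exp\Big(-\int_u^sk_t\cdot dB_t-\tfrac12\int_u^s|k_t|^2dt\Big)\Big].$$
Differentiating at $y=0$,
$$\mathbf E\nabla\psi(\Xi_s)=\mathbf E[\psi(\Xi_s)\Psi],\qquad \Psi=\frac1\epsilon\int_u^s\big\{I_d+(t-u)\theta(t)\nabla^2V(\Xi_t)\big\}dB_t. \tag{15}$$
By Itô's isometry, $\|\Psi\|\le(1+LS)\sqrt{d/\epsilon}$. For bounded $w$, (15) gives $\mathbf E\operatorname{div}w(\Xi_s)=\mathbf E[w(\Xi_s)\cdot\Psi]$, which proves (b).

*Step 2: a gradient bound.* If $\varphi=\operatorname{div}w$, then $\partial_i\varphi=\sum_j\partial_j(\partial_iw_j)$. Applying (15) to each $\partial_iw_j$ gives
$$P_{u,s}(\nabla\varphi)(x)=\mathbf E\big[J_w(\Xi_s)^{\mathsf T}\Psi\big],$$
where $J_w$ is the Jacobian matrix of $w$. Its operator norm is at most $\operatorname{Lip}(w)$. Together with the trivial bound by $\operatorname{Lip}(\varphi)$, this shows that $|P_{u,s}(\nabla\varphi)|\le C\kappa(s-u)$ in all cases.

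Let $F_u=P_{u,s}\varphi$. This function is smooth, has bounded spatial derivatives of positive order, and solves $(\partial_u+\mathcal L_u)F_u=0$. Differentiating gives $(\partial_u+\mathcal L_u)\nabla F_u=\theta(u)\nabla^2V\,\nabla F_u$. Hence
$$\nabla F_u=P_{u,s}(\nabla\varphi)-\int_u^s\theta(t)P_{u,t}(\nabla^2V\,\nabla F_t)\,dt.$$
So $g(\epsilon)=\sup_x|\nabla F_{s-\epsilon}(x)|$ satisfies $g(\epsilon)\le C\kappa(\epsilon)+L\int_0^\epsilon g$. As $\sqrt\epsilon\,\kappa(\epsilon)$ is non-decreasing, $\int_0^\epsilon\kappa\le2\epsilon\kappa(\epsilon)$. Gronwall's inequality now gives
$$\sup_x|\nabla F_u(x)|\le C\kappa(s-u). \tag{16}$$

*Step 3: Itô's formula.* Since $F_0(x_0)=\mathbf E\varphi(\Xi_s)$,
$$\varphi(\tilde Y_s)-\mathbf E\varphi(\Xi_s)=\int_0^s\nabla F_u(\tilde Y_u)\cdot dB_u+\int_0^s\nabla F_u(\tilde Y_u)\cdot a_u\,du.$$
With (16), this proves (6) and (7). If $a=0$ and $\varphi$ is 1-Lipschitz, the stochastic integral has quadratic variation at most $C$, which proves (a).

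*Step 4: removing smoothness.* Convolve $V,\varphi,w$ with a common compactly supported smooth approximate identity, obtaining $V_m,\varphi_m,w_m$. This increases none of $L$, $\operatorname{Lip}(\varphi)$, $\operatorname{Lip}(w)$, $\sup|w|$. Choose smooth $\theta_m$ with values in $[0,1]$, converging to $\theta$ almost everywhere.

We have $\nabla V_m\to\nabla V$ uniformly. So the corresponding diffusions at time $s$ converge to $\Xi_s$ in $L^2$, by Gronwall's inequality. Their laws converge in total variation, by Girsanov's theorem and Pinsker's inequality.

Keep $\tilde Y$ fixed, and replace $a_u$ by $a_u+(\theta_m(u)\nabla V_m-\theta(u)\nabla V)(\tilde Y_u)$. The $L^2$ norm of the added term tends to zero boundedly for almost every $u$, and $\kappa$ is integrable. The mollifications of a Lipschitz function converge uniformly, and $\operatorname{div}w_m\to\operatorname{div}w$ boundedly and almost everywhere. Both $\Xi_s$ and $\tilde Y_s$ have densities, since their drifts are almost surely square integrable in time. All the bounds therefore pass to the limit, using Fatou's lemma for (a). ∎

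**Proof of Lemma 3.** Let $\theta,\tilde\theta$ be measurable functions with values in $[0,1]$. Let $(\Xi,r,b)$ and $(\tilde\Xi,\tilde r,\tilde b)$ be given by (2) and (3), with the same $B$. Then $\tilde\Xi$ has the form in Lemma 2(c), with $a=(\theta-\tilde\theta)\nabla V(\tilde\Xi)$ and $\|a_u\|=\sqrt d\,\tilde r(u)|\theta-\tilde\theta|(u)$.

Gronwall's inequality gives
$$|r-\tilde r|(s)\le Ld^{-1/2}\|\Xi_s-\tilde\Xi_s\|\le C\int_0^s\tilde r\,|\theta-\tilde\theta|.$$
Combining this with (6) for $w=\nabla V/d$, we obtain
$$|r-\tilde r|+|b-\tilde b|\le C\,I\big(\tilde r\,|\theta-\tilde\theta|\big). \tag{17}$$
If both functions satisfy (4), Lemma 1(a) bounds the right side by $CI(|r-\tilde r|+|b-\tilde b|)$. Iterating and using (13) proves uniqueness.

For existence, set $\theta_0=0$ and $\theta_{m+1}=\Theta(r_m,b_m)$, where $(r_m,b_m)$ corresponds to $\theta_m$. Let $g_m=|r_{m+1}-r_m|+|b_{m+1}-b_m|$. Then $g_0$ is bounded, and $g_m\le CIg_{m-1}$ by (17) and Lemma 1(a). By (13), $(r_m,b_m)$ converges uniformly on $(0,S]$, say to $(r_\infty,b_\infty)$. Put $\theta=\Theta(r_\infty,b_\infty)$. By Lemma 1(a),
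$$r_m|\theta-\theta_m|\le|r_m-r_\infty|+r_\infty|\Theta(r_\infty,b_\infty)-\Theta(r_{m-1},b_{m-1})|\to0$$
uniformly. So (17) shows that the pair (3) corresponding to $\theta$ is $(r_\infty,b_\infty)$, and (4) holds. As $T$ is arbitrary, the solution is global.

By Lemma 1(a), the drift satisfies $\|\theta(s)\nabla V(\Xi_s)\|=\sqrt d\,\theta(s)r(s)\le C\sqrt d$. This gives the first bound in (8). For the second, we may assume by mollification that $\varphi$ is smooth with Lipschitz gradient. Itô's formula and Lemma 2(b), with $w=\nabla\varphi$, give
$$\Big|\frac d{ds}\mathbf E\varphi(\Xi_s)\Big|\le C\sqrt d+C\sqrt{d/s}\le C\sqrt{d/s}$$
almost everywhere. Integrating proves the claim. ∎

**Proof of Lemma 4.** *Step 1: the coupling.* Put $t_j=jh$ and $Z_{j+1}=(B_{t_{j+1}}-B_{t_j})/\sqrt h$. Given $Y_j$, draw $\xi_{j+1}$ from its conditional law given $Z_{j+1}$ under the coupling of Lemma 1(b). For this use an independent uniform variable, which is added to the filtration at time $t_{j+1}$. Set $Y_{j+1}=Y_j+\sqrt h\,\xi_{j+1}$. Then $(Y_j)$ has the law of the chain of accepted states, and
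$$Y_{j+1}=Y_j+hv(Y_j)+(B_{t_{j+1}}-B_{t_j})+e_{j+1}. \tag{18}$$
Here $e_{j+1}$ is $\sqrt h(\xi_{j+1}-Z_{j+1})$ minus its conditional mean at time $t_j$. So the $e_j$ are martingale differences with $\|e_j\|^2\le Ch$.

Write $\bar Y_u=Y_{\lfloor u/h\rfloor}$. By Lemma 1 and (4), we have $|v|\le C\sqrt d$ and
$$\|v(\bar Y_u)+\theta(u)\nabla V(\bar Y_u)\|\le C+C\sqrt d\,\delta(u). \tag{19}$$

*Step 2: turning the errors into a drift.* Fix $s\le S$, let $n=\lfloor s/h\rfloor$, and suppose for now that $n\ge1$. We spread each $e_j$ evenly over the time remaining until $t_n$. This device is used for the entropic central limit theorem by Eldan, Mikulincer and Zhai (2020). For $t_i\le u<t_{i+1}$ and $i<n$, put
$$c_u=\sum_{j=1}^i\frac{e_j}{t_n-t_j},\qquad \tilde Y_u=x_0+\int_0^u\{v(\bar Y_t)+c_t\}\,dt+B_u,$$
and extend $\tilde Y$ to $t_n$ by continuity. By (18), $\tilde Y_{t_n}=Y_n-e_n$, and
$$\tilde Y_u-Y_i=(u-t_i)v(Y_i)+(B_u-B_{t_i})-\sum_{j=1}^i\frac{t_n-u}{t_n-t_j}\,e_j.$$
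Orthogonality of the $e_j$ gives $\|\tilde Y_u-\bar Y_u\|\le C$, and also
$$\|c_u\|^2\le\frac Ch\sum_{m\ge n-i}m^{-2}\le\frac C{t_n-t_i}\le\frac C{h\vee(t_n-u)}.$$
Thus $\tilde Y$ has the form in Lemma 2(c), with $a_u=v(\bar Y_u)+c_u+\theta(u)\nabla V(\tilde Y_u)$. By (19),
$$\|a_u\|\le C\sqrt d\,\delta(u)+C\{h\vee(t_n-u)\}^{-1/2}. \tag{20}$$

*Step 3: the two statistics.* The function $\rho$ is $Ld^{-1/2}$-Lipschitz. Differentiating the definition of $\beta$ gives $|\nabla\beta|\le2L/\ell$. By the heat equation,
$$\beta=\operatorname{div}w,\qquad w(x)=\ell^{-2}\int_0^h\mathbf E\nabla V(x+\sqrt tZ)\,dt.$$
Here $\operatorname{Lip}(w)\le L/d$ and $\sup|w-\nabla V/d|\le L\ell/d$. So for both $\varphi=\rho$ and $\varphi=\beta$,
$$\kappa(\epsilon)\le Cd^{-1/2}(h\vee\epsilon)^{-1/2}.$$
Under (H2), $\beta$ is $Kd^{-1/2}$-Lipschitz, being an average of translates of $\Delta V/d$. Then $\kappa\le Cd^{-1/2}$ for both functions. In either case,
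$$\Big(\int_0^S\kappa^2\Big)^{1/2}+\int_0^S\kappa(\epsilon)(h\vee\epsilon)^{-1/2}d\epsilon\le C\lambda_dd^{-1/2}.$$

Apply (7) at time $t_n$, using (20). Note that $\|\varphi(Y_n)-\varphi(\tilde Y_{t_n})\|\le C\|e_n\|\le Cd^{-1/2}$, and that $s-u\le2\{h\vee(t_n-u)\}$. We obtain
$$\|\varphi(Y_n)-\mathbf E\varphi(\Xi_{t_n})\|\le C\lambda_dd^{-1/2}+C\,I\delta(s),\qquad\varphi\in\{\rho,\beta\}. \tag{21}$$
This also holds for $n=0$, when the left side vanishes.

*Step 4: closing the estimate.* For both functions, (8) gives
$$|\mathbf E\varphi(\Xi_{t_n})-\mathbf E\varphi(\Xi_s)|\le C\sqrt d\,h/\sqrt s\le C(ds)^{-1/2}.$$
Since $r(s)=\|\rho(\Xi_s)\|$, Lemma 2(a) gives $|\mathbf E\rho(\Xi_s)-r(s)|\le Cd^{-1/2}$. Lemma 2(b), applied to $w-\nabla V/d$, gives $|\mathbf E\beta(\Xi_s)-b(s)|\le C(ds)^{-1/2}$. Together with (21), these yield
$$\delta\le g+C\,I\delta,\qquad g(s)=Cd^{-1/2}(\lambda_d+s^{-1/2}).$$
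For fixed $d$ the function $\delta$ is bounded, and $Ig\le C\lambda_dd^{-1/2}$. Iterating and using (13) gives $\delta\le g+C\lambda_dd^{-1/2}$. ∎

**Proof of Theorem 5.** We use the coupling just constructed. Put $n_*=\lfloor Td\rfloor+1$, so that $t_{n_*}\le S$.

Given $B$ and $Y$, let $G_0,G_1,\ldots$ be independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $p(Y_j)$. Put
$$\sigma_n=\sum_{j<n}G_j,\qquad N_k=\max\{n:\sigma_n\le k\},\qquad X_k=Y_{N_k}.$$
This is the Metropolis chain, because the holding time at a state and the next accepted move are independent given that state. Note that $N_k\le k$.

*Step 1: positions.* By (2) and (18),
$$Y_n-\Xi_{t_n}=\sum_{j\le n}e_j+\int_0^{t_n}q_u\,du,\qquad q_u=v(\bar Y_u)+\theta(u)\nabla V(\Xi_u).$$
Let $Q_n=\big(\sum_i\mathbf E\max_{j\le n}(Y_{j,i}-\Xi_{t_j,i})^2\big)^{1/2}$. For $t_j\le u<t_{j+1}$, (8) and (19) give $\|q_u\|\le C+C\sqrt d\,\delta(u)+LQ_j$. Use Doob's inequality in each coordinate, Minkowski's inequality and Lemma 4. For $n\le n_*$ these give
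$$Q_n\le2\Big\|\sum_{j\le n}e_j\Big\|+\int_0^{t_n}\|q_u\|\,du\le C\lambda_d+Lh\sum_{j<n}Q_j.$$
Hence $Q_{n_*}\le C\lambda_d$, which proves (10).

*Step 2: the clock.* Define
$$D_n=|\sigma_n/d-\chi(t_n)|,\qquad M_n=\sum_{j<n}\Big(G_j-\frac1{p(Y_j)}\Big),\qquad \varepsilon_u=\Big|\frac1{p(\bar Y_u)}-\frac1{A(r(u),b(u))}\Big|.$$
Then
$$D_n\le|M_n|/d+\ell^{-2}\int_0^{t_n}\varepsilon_u\,du.$$
Given $Y$, the process $M$ is a martingale whose increments have variance at most $p_*^{-2}$. Doob's inequality gives $\mathbf E\max_{n\le n_*}M_n^2\le Cd$. Applied on dyadic blocks, it gives $\mathbf E\max_{1\le n\le n_*}M_n^2/n\le C\log d$.

Lemmas 1 and 4 give $\|\varepsilon_u\|\le C\min\{1,d^{-1/2}(\lambda_d+u^{-1/2})\}$. Therefore
$$\int_0^S\|\varepsilon_u\|\,du\le C\lambda_dd^{-1/2},\qquad \int_0^S\|\varepsilon_u\|^2du\le C(\lambda_d^2+\log d)/d.$$
Since $(\int_0^t\varepsilon_u\,du)^2/t\le\int_0^S\varepsilon_u^2\,du$ for $0<t\le S$, we conclude that
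$$\mathbf E\max_{n\le n_*}D_n^2\le\frac{C\lambda_d^2}d,\qquad \mathbf E\max_{1\le n\le n_*}\frac{D_n^2}{t_n}\le\frac{C(\lambda_d^2+\log d)}d. \tag{22}$$

Let $1\le k\le Td$ and $n=N_k$, so that $\sigma_n\le k<\sigma_{n+1}$. The slope of $\tau$ lies in $[\ell^2p_*,\ell^2]$. Hence
$$|t_n-\tau(k/d)|\le C(D_n+D_{n+1}+h),$$
and (11) follows from (22). Also $\tau(k/d)\ge p_*t_k\ge p_*t_{n+1}/2$, and $D_0=0$. Using $|\sqrt t-\sqrt{t'}|^2\le|t-t'|^2/t'$ and (22), we get
$$\mathbf E\max_{k\le Td}\Big|\sqrt{hN_k}-\sqrt{\tau(k/d)}\Big|^2\le C(\lambda_d^2+\log d)/d. \tag{23}$$

*Step 3: Lipschitz functions.* Put $m(s)=\mathbf E\varphi(\Xi_s)$. For $k\le Td$,
$$|\varphi(X_k)-m(\tau(k/d))|\le|X_k-\Xi_{hN_k}|+\max_{n\le n_*}|\varphi(\Xi_{t_n})-m(t_n)|+|m(hN_k)-m(\tau(k/d))|.$$
Take the maximum over $k$, and then the second moment. The first term contributes at most $C\lambda_d^2$, by (10). The second contributes at most $C\log d$, by Lemma 2(a) and a union bound. The third contributes at most $C(\lambda_d^2+\log d)$, by (8) and (23). This proves (9). ∎

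**Proof of Corollary 6.** (a) By (8), $\mathbf E|\Xi_s-x_0|\le C_1\sqrt d$ for $s\le S$. Let $\Pi$ be the projection onto the ball with centre $x_0$ and radius $(C_1+1)\sqrt d$. Apply (9) to $|x-x_0|$. It shows that the chain leaves this ball by iteration $Td$ with probability at most $C(\lambda_d^2+\log d)/d$.

On the ball, $|\nabla V|\le C\sqrt d$. So $V\circ\Pi$ is $C\sqrt d$-Lipschitz, and
$$|V(x)-V(\Pi x)|\le C\sqrt d\,|x-\Pi x|+L|x-\Pi x|^2/2.$$
Lemma 2(a), applied to $|x-x_0|$, gives $\|\Xi_s-\Pi\Xi_s\|\le C$. Hence $\mathbf E|V(\Xi_s)-V(\Pi\Xi_s)|\le C\sqrt d$. Now (9) gives
$$\mathbf E\max_{k\le Td}\big|V(\Pi X_k)-\mathbf EV(\Xi_{\tau(k/d)})\big|^2\le Cd(\lambda_d^2+\log d),$$
and Chebyshev's inequality proves the probability bound.

Apply Itô's formula to mollifications of $V$, and pass to the limit using the densities of $\Xi_u$. This gives
$$\mathbf EV(\Xi_s)=V(x_0)+d\int_0^s\{b(u)/2-\theta(u)r(u)^2\}\,du.$$
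Since $\tau$ is bi-Lipschitz with $\tau'=\ell^2A$, the formula for $f'$ follows. The last assertion holds because $A$ and $U$ depend on $(\ell,r,b)$ only through $\ell r$ and $\ell^2b$.

(b) Let $\Gamma_i$ be the $\frac13$-Hölder seminorm of the $i$th coordinate of $\Xi$ on $[0,S]$. For Brownian motion this seminorm has a finite second moment. The Cauchy–Schwarz inequality for the drift part then gives
$$\sum_i\mathbf E\Gamma_i^2\le Cd+Cd\int_0^S\theta^2r^2\le Cd.$$
We have $|\Xi_{hN_k,i}-\Xi_{\tau(k/d),i}|\le\Gamma_i|hN_k-\tau(k/d)|^{1/3}$. The claim follows from (10), (11) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 7.** Here (2)–(4) reduce to the same scalar system in every dimension. So $y=\sqrt{f(T)}$, with $f$ as in (5), is positive and independent of $d$. Put
$$q=\sqrt{\log d},\qquad J=\lfloor d^{1/4}\rfloor,\qquad R_j=y\sqrt d/2+3qj\quad(1\le j\le J).$$
Let $\mathcal E$ be the event that, in the first $Td$ iterations, the chain reaches radius $R_J$ and makes no step longer than $2\ell$. By (12) and the bound $\mathbf P(|Z|>2\sqrt d)\le e^{-d/2}$, we have $\mathbf P(\mathcal E)\to1$. On $\mathcal E$, the first time $k_j$ with $|X_{k_j}|\ge R_j$ satisfies $|X_{k_j}|\le R_j+2\ell$.

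For unit vectors $u_1,\ldots,u_J$, define
$$\omega_j(x)=\big(q-\big||x|-R_j\big|\big)_+,\qquad \varphi(x)=\sum_{j=1}^J\operatorname{median}\{-\omega_j(x),\ u_j\cdot x,\ \omega_j(x)\}.$$
The summands are odd and 1-Lipschitz, and are supported on disjoint closed shells. So $\varphi$ is odd and 1-Lipschitz. On $\mathcal E$, for large $d$,
$$|\varphi(X_{k_j})|\ge\min\{q/2,\ |u_j\cdot X_{k_j}|\}.$$

Choose the $u_j$ independently and uniformly on the sphere, independently of the chain. Given a path in $\mathcal E$, the variables $u_j\cdot X_{k_j}$ are independent, with the laws of $|X_{k_j}|Z^{(1)}/|Z|$, where $Z^{(1)}$ is the first coordinate of $Z\sim N(0,I_d)$. For large $d$,
$$\mathbf P\big(|Z^{(1)}|\ge q/2,\ |Z|\le2\sqrt d\big)\ge d^{-1/6}.$$
So some $|u_j\cdot X_{k_j}|$ is at least $yq/8$, with conditional probability at least $1-(1-d^{-1/6})^J$, which tends to 1. By Fubini's theorem, there is a deterministic choice of the $u_j$ for which $\mathbf E\max_{k\le Td}|\varphi(X_k)|\ge cq$.

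Finally, $(X_k)$ and $(-X_k)$ have the same law, and $\varphi$ is odd. For every deterministic $(m_k)$,
$$2\max_k|\varphi(X_k)|\le\max_k|\varphi(X_k)-m_k|+\max_k|\varphi(-X_k)-m_k|.$$
Taking expectations completes the proof. ∎
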